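# Imperfect Barriers and the Limits of Submodular Control of Discrete-time SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins and Pappas showed that a rollout controller for generalized SIS epidemics can choose which nodes to protect by submodular minimization. Their protective barriers never fail. In this paper, we study what survives when barriers fail with probability $\varepsilon$.

For geometric infectious periods, we find a sharp threshold on the ratio of the longest to the shortest mean period. The threshold is explicit, and tends to $(3+\sqrt{17})/4$ for long periods. Below it, the objective is submodular for all graphs and edge costs, provided the infection pressure passing through the barriers is below a constant independent of the graph. Above it, submodularity can fail for every sufficiently small $\varepsilon>0$, and minimization is NP-hard if the state and transmission probabilities may be uncertain.

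We also treat known states and parameters, allowing one-way transmission. Here the problem is NP-hard for every $\varepsilon\in(0,1)$ and every common bounded law for the infectious period. With node-dependent deterministic periods and small $\varepsilon$, it is NP-hard to approximate within a fixed power of $1/\varepsilon$.

## I. Introduction

Few problems about stochastic network epidemics can be solved efficiently without first approximating the dynamics. The curing policy of [2] rests on an NP-hard graph ordering problem, and even forecasting can be intractable [3], [4]. Submodularity is a main source of exceptions. It governs seed selection in non-recurrent models [5], [6], and related structure has been used for edge deletion, notably through upper bounds on mean-field models [7], [8].

Watkins and Pappas [1] found an exception for an exact, recurrent epidemic. Their controller pays for a barrier on each contact between a protected susceptible node and an infected node. It weighs the present expense against the cost of protecting everyone from the next step onward. They proved that this objective is submodular for arbitrary graphs, costs and phase-type infectious periods.

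Their proof uses the fact that total protection stops all transmission. The devices which motivate the model, such as gloves and condoms, sometimes fail. The epidemic then continues during the rollout, and the future of a node depends on decisions made elsewhere. The coverage argument of [5] does not settle the matter, since the cost of an edge is a *difference* of coverage functions. We know of no earlier result on this objective with imperfect barriers.

***Statement of Contributions.*** We give an extension of the theorem of [1] to imperfect barriers, and lower bounds which limit any such extension.

- For geometric periods, we identify the critical spread of mean periods below which submodularity tolerates a small residual infection pressure (Theorem 1). Above it, the problem with uncertain states and parameters, covered for perfect barriers by [1, Remark 1], is NP-hard.
- For a common recovery probability $\delta\le 5/6$, residual pressure $\delta/5$ is tolerated (Corollary 1). For small $\delta$, with one-way transmission allowed, $1/5$ cannot be raised to $1$ (Proposition 1).
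- With known states and one-way transmission, any failure probability makes the problem NP-hard for every bounded law (Theorem 2). This includes the uniform law on $\{7,8,9,10\}$ simulated in [1].
- In the same setting, with deterministic periods in $\{1,2,4\}$ and small $\varepsilon$, approximation within a fixed power of $1/\varepsilon$ is NP-hard (Theorem 3).

Our examples choose costs and transmission probabilities separately, as the model of [1] permits. We borrow three tools: Harris's duality [9], the principle that a non-submodular pair interaction together with linear terms is NP-hard (see [10]), and the encoding of Label Cover by Horn-type clauses (see [11]).

## II. Problem Statement

This section recalls the model of [1] and adds barrier failures to it.

### A. Epidemic Model

Each edge $\{i,j\}$ of an $n$-node graph has a cost $c_{ij}\ge0$ and transmission probabilities $\beta_{ij}$ (from $j$ to $i$) and $\beta_{ji}$. If $\beta_{ij}>0$, we speak of an *arrow* $j\to i$. At each step, infected nodes transmit independently with these probabilities.

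A susceptible node which receives a transmission at time $t$ is infected at times $t+1,\dots,t+T$ and susceptible at time $t+T+1$. Transmissions to infected nodes have no effect. The *period* $T$ is drawn afresh from a discrete phase-type law, which may depend on the node. The state $X$ records each node's compartment, including its stage of infection.

Periods are *geometric* if an infected node $i$ remains infected with a fixed *persistence* probability $s_i$ at each step. Its mean period is then $1/(1-s_i)$.

In our constructions, unspecified costs and transmission probabilities are zero, and nodes are initially susceptible unless stated otherwise.

### B. Actuation Model

Protecting node $i$ multiplies every $\beta_{ij}$ by $\varepsilon$ for one step. Protecting a set $\mathcal P$ costs
$$\mathcal C(\mathcal P|X)=\sum_{i\in\mathcal P\text{ susceptible}}\ \sum_{j\text{ infected}}c_{ij}.$$
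We call $\gamma_{ij}=\varepsilon\beta_{ij}$ a *residual probability*, and $\max_i\sum_j\gamma_{ij}$ the *residual pressure*.

### C. Optimal Control Problem

Suppose $\mathcal P$ is protected at time $0$ and all nodes are protected afterwards. Let
$$Q(\mathcal P|X)=\sum_{t\ge1}\sum_{\{i,j\}}c_{ij}\Pr(\text{exactly one of }i,j\text{ is infected at time }t).$$
For a fixed $\mu\in(0,1)$, the controller minimizes
$$h_X(\mathcal P)=\mu\,\mathcal C(\mathcal P|X)+(1-\mu)\,Q(\mathcal P|X).$$
Theorem 1 of [1] states that $h_X$ is submodular when $\varepsilon=0$. Its proof needs neither symmetric transmission nor a common law for the periods.

An *uncertain instance* is an explicit list of scenarios with probabilities. Each scenario specifies a state and the $\beta_{ij}$, and the objective is the average of the corresponding functions $h_X$. A bound on residual pressure then applies to every scenario. In hardness statements, all fixed parameters are rational.

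## III. A Sharp Threshold for Geometric Periods

Section III-A expresses the second differences of $h_X$ through a dual process. Section III-B determines their sign. Throughout, periods are geometric with $0<s\le s_i\le\sigma<1$, and the residual pressure is at most $r\le\min\{s,1/2\}$.

### A. Mathematical Preliminaries

**Definition 1 (Submodularity).** For distinct $a,b\notin A$, put
$$\Delta_{ab}f(A)=f(A\cup\{a,b\})-f(A\cup\{a\})-f(A\cup\{b\})+f(A).$$
The function $f$ is submodular if all these second differences are nonpositive. •

Let $U(A)$ be the expected total cost of protecting everyone forever, starting from the infected set $A$. It is finite, since all nodes recover together with positive probability. For a susceptible node $a$, let $\lambda_a\ge0$ be the amount by which protection lowers its probability of infection at time $1$.

The node states at time $1$ are independent, and $\mathcal C$ is modular. Hence
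$$\Delta_{ab}h_X(\mathcal P)=(1-\mu)\lambda_a\lambda_b\,\mathbb E[\Delta_{ab}U(A)],\tag{1}$$
where $A$ is the set of nodes other than $a,b$ infected at time $1$.

We represent the totally protected process as follows. Let $M_i$ contain each neighbor $k$ of $i$ independently with probability $\gamma_{ik}$. If $M_i\ne\emptyset$, put $N_i=\{i\}\cup M_i$. Otherwise let $N_i$ be $\{i\}$ or $\emptyset$, in such a way that $\Pr(N_i=\emptyset)=1-s_i$. This is possible because $r\le s_i$, and it gives $\Pr(N_i=\{i\})\ge s_i-r$.

Draw these sets independently for all nodes and times. Declare $i$ infected at the next step exactly when $N_i$ meets the infected set. This reproduces the transition probabilities, and shows that the process is monotone in its initial set.

The dual process moves from a set $B$ to $B^+=\bigcup_{i\in B}N_i$. Write $D_t(B)$ for its position after $t$ steps, using the same random sets for every $B$. Then $D_t(B)=\bigcup_{i\in B}D_t(\{i\})$. Tracing infections backwards in time gives the duality relation [9]
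$$\Pr(B\text{ contains an infected node at time }t\mid\text{initial set }A)=\Pr(D_t(B)\cap A\ne\emptyset).$$

Fix $A$ and distinct $a,b\notin A$. Call a set a *target* if it contains $a$ and $b$ and is disjoint from $A$. Define
$$G(B)=\sum_{t\ge0}\Pr(D_t(B)\text{ is a target}).$$
We write $G(i)$ for $G(\{i\})$, $G(ij)$ for $G(\{i,j\})$, and so on. Conditioning on the first step gives
$$G(B)=\mathbf 1\{B\text{ is a target}\}+\mathbb E\,G(B^+).\tag{2}$$

**Lemma 1 (Second Differences).** We have
$$\Delta_{ab}U(A)=\sum_{\{i,j\}}c_{ij}\,[G(i)+G(j)-2G(ij)].$$

**Proof:** For bits $x,x'$, we have $x\oplus x'=2(x\vee x')-x-x'$. Apply duality to the three terms. The second difference of $A\mapsto\mathbf 1\{D\cap A\neq\emptyset\}$ is $-1$ if $D$ is a target, and $0$ otherwise. •

The next lemma is a form of the standard reduction from non-submodular interactions.

**Lemma 2 (Hardness from One Violation).** Fix a rational-valued function $f(y,y',z)$ of two bits and a tuple of bits $z$. Suppose its second difference in $(y,y')$ at $z=\mathbf 1$ is $\alpha>0$. Given a graph $H$, introduce a bit $y_a$ for each vertex, and a tuple $z_{ab}$ of further bits for each edge. The tuples may overlap.

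One can compute in polynomial time a linear function $\ell$, with polynomially bounded coefficients, such that minimizing
$$\sum_{ab\in E(H)}f(y_a,y_b,z_{ab})+\ell(y,z)$$
with additive error less than $\alpha$ yields a maximum independent set of $H$.

**Proof:** Give every bit of $z$ the coefficient $-(2|E(H)|\max|f|+\alpha)$. Every point within less than $\alpha$ of the minimum then has $z=\mathbf 1$. Choose the other coefficients so that, at $z=\mathbf 1$, the objective is a constant plus
$$\alpha\Big(\sum_{ab\in E(H)}y_ay_b-\sum_a y_a\Big).$$
The bracket is an integer, so such a point minimizes it. Deleting one endpoint of each edge inside $\{a:y_a=1\}$ leaves a maximum independent set. •

### B. Locating the Threshold

By Lemma 1, we need to compare $G(ij)$ with $G(i)$ and $G(j)$. Reaching a target may be arbitrarily unlikely, so an additive perturbation bound would not suffice. The following bound is multiplicative and uniform over graphs. For $w\le1$, put $w_+=\max\{w,0\}$ and
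$$\theta_j(w)=\frac{(1-s_j)w_+}{1-(s_j-r)w_+}.$$
This function is convex, nondecreasing and at most $1$.

**Lemma 3 (Pair Inequality).** For $i\ne j$, we have $G(ij)\ge\kappa_{ij}G(i)+\kappa_{ji}G(j)$, where
$$\kappa_{ij}=\frac{1-s_j+(1-s_i)(s_j-r)\,\theta_j(s^2-4r)}{1-(s_i-r)(s_j-r)}.$$

**Proof:** Fix $t$ and a realization in which $D_t(B)$ is a target. Choose an ancestor of $a$ and an ancestor of $b$ in $B$, and let $\Lambda$ be the set of these at most two nodes. Then
$$D_t(B')\text{ is a target whenever }\Lambda\subseteq B'\subseteq B.\tag{3}$$

*Step 1: waiting one step.* For any sets $B,J$, we claim that
$$\mathbb E\,G(B^+\cup J)\ge(s^2-r|B|)_+\,G(B\cup J).\tag{4}$$
Fix a realization in which $D_t(B\cup J)$ is a target, with ancestor set $\Lambda$, and draw $B^+$ independently. With probability at least $s^2-r|B|$, we have $N_k\ne\emptyset$ for all $k\in\Lambda\cap B$ and $M_k=\emptyset$ for all $k\in B$. In that case $\Lambda\subseteq B^+\cup J\subseteq B\cup J$. Apply (3), average, and sum over $t$.

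*Step 2: adding a node.* We claim that
$$G(B\cup\{j\})\ge\theta_j(s^2-r|B|)\,G(B).\tag{5}$$
This is trivial if $j\in B$. Otherwise, keep only the cases $N_j=\emptyset$ and $N_j=\{j\}$ in (2). With $w=(s^2-r|B|)_+$, inequality (4) gives
$$G(B\cup\{j\})\ge(1-s_j)\,w\,G(B)+(s_j-r)\,w\,G(B\cup\{j\}),$$
which rearranges to (5).

*Step 3: the relevant sets are small on average.* For $M\neq\emptyset$, put $\nu(M)=\Pr(M_i=M)\,G(\{i\}\cup M)$, and let $Z=\sum_M\nu(M)$. A singleton is never a target, so (2) gives
$$Z=(1-\Pr(N_i=\{i\}))\,G(i)\ge(1-s_i)\,G(i).$$
By (3),
$$(|M|-2)\,G(\{i\}\cup M)\le\sum_{k\in M}G(\{i\}\cup M\setminus\{k\}).$$
Also $\Pr(M_i=M)=\Pr(M_i=M\setminus\{k\})\,\gamma_{ik}/(1-\gamma_{ik})$ for $k\in M$. Therefore
$$\sum_{|M|\ge3}(|M|-2)\,\nu(M)\le\frac{r}{1-r}\,Z\le Z,$$
and so $\sum_M(|M|+1)\nu(M)\le4Z$. Now (5) and Jensen's inequality give
$$\sum_{M\ne\emptyset}\Pr(M_i=M)\,G(\{i,j\}\cup M)\ge\theta_j(s^2-4r)(1-s_i)\,G(i).\tag{6}$$

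*Step 4: one step from the pair.* By (2), $G(ij)\ge\mathbb E\,G(N_i\cup N_j)$. In this expectation:

- the event $N_j=\emptyset$ contributes $(1-s_j)G(i)$;
- the event $M_i\ne\emptyset$, $N_j=\{j\}$ contributes at least $s_j-r$ times the right side of (6);
- the event $N_i=\{i\}$, $N_j=\{j\}$ contributes at least $(s_i-r)(s_j-r)G(ij)$.

Add the first two contributions with $i$ and $j$ exchanged. The five events overlap only when $N_i=N_j=\emptyset$, which contributes zero. Rearranging proves the lemma. •

Let $R=(1-s)/(1-\sigma)$ be the ratio of the longest to the shortest permitted mean period. Define
$$R^*(s)=\frac{2+s+\sqrt{(2+s)^2+4s^3(1+s)}}{2(1+s)},$$
the positive root of $(1+s)R^2-(2+s)R-s^3$. Evaluating this polynomial at $1.7$ and $2$ shows that $1.7<R^*(s)<2$. As $s\to1$, the root tends to $(3+\sqrt{17})/4\approx1.78$.

**Theorem 1 (Threshold for Submodularity).** Fix $0<s\le\sigma<1$, and consider geometric periods with persistences in $[s,\sigma]$.

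(a) If $R<R^*(s)$, there is $r_0=r_0(s,\sigma)>0$ such that every instance, certain or uncertain, with residual pressure at most $r_0$ has a submodular objective.

(b) If $R>R^*(s)$, then for every sufficiently small $\varepsilon>0$, some certain instance on six nodes has a non-submodular objective, and minimization over uncertain instances is NP-hard. Both statements hold with symmetric transmission, costs in $\{0,1\}$, and residual pressure at most $2\varepsilon$.

**Proof:** Put
$$\Phi=\frac{\sigma(1-s)(1-s^2)}{(1-s\sigma)(1-s^2\sigma)}
=\frac{1-(1-s)/R}{(1+s/R)\big(1+s^2/((1+s)R)\big)}.$$
Clearing denominators shows that $\Phi-1/2$ has the sign of $R-R^*(s)$.

*Below the threshold.* At $r=0$,
$$1-\kappa_{ij}=\frac{s_j(1-s_i)(1-s^2)}{(1-s_is_j)(1-s^2s_j)}\le\Phi<\frac12,$$
because the fraction increases in $s_j$ and decreases in $s_i$. By uniform continuity on $[s,\sigma]^2$, all $\kappa_{ij}$ are at least $1/2$ for some $r=r_0>0$. Lemmas 1 and 3 and equation (1) give submodularity. Averaging over scenarios preserves it.

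*A violation above the threshold.* Take nodes $a,b$ with persistence $s$, and a node $j$ with persistence $\sigma$. Give each a private, initially infected neighbor of persistence $s$, called its seed. The seed edges and $\{a,b\}$ have transmission probability $1$ in both directions. The edge $\{a,j\}$ has cost $1$.

Leave $j$ unprotected, so that $j\in A$ in (1). For every such $A$ we have $G(j)=0$, and $G(B)=O(\varepsilon)$ whenever $b\notin B$. Equation (2) gives
$$\begin{aligned}(1-s)\,G(a)&=\varepsilon\,G(ab)+O(\varepsilon^2),\\
(1-s\sigma)\,G(aj)&=(1-\sigma)\,G(a)+\sigma\varepsilon\,G(abj)+O(\varepsilon^2).\end{aligned}$$
The values of $G$ solve a finite nonsingular linear system, so they are continuous in $\varepsilon$. At $\varepsilon=0$,
$$G(ab)=\frac1{1-s^2},\qquad G(abj)=\sum_{t\ge0}s^{2t}(1-\sigma^t)=\frac1{1-s^2}-\frac1{1-s^2\sigma}.$$
Thus $G(aj)/G(a)\to1-\Phi<1/2$. By Lemma 1 and (1), $\Delta_{ab}h_X>0$ for small $\varepsilon>0$.

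*Hardness.* Given a graph $H$, create for each vertex $a$ the nodes $a$ and $j_a$, their seeds, and the cost edge $\{a,j_a\}$, as above. Include the edges of $H$ with cost zero. Let $y_a$ and $z_a$ indicate that $a$ and $j_a$ are unprotected. We use three kinds of scenario.

1. For an edge $ab$ of $H$, infect the seeds of $a,b,j_a,j_b$. Only their four edges and $\{a,b\}$ transmit, with probability $1$. The objective is a fixed function $f(y_a,y_b,z_a,z_b)$, the sum of two copies of the six-node objective. It satisfies the hypothesis of Lemma 2.
2. Infect one endpoint of $\{a,j_a\}$ and allow no transmission. Up to a constant, the objective is $-\mu y_a$ or $-\mu z_a$.
3. Infect the seed of $a$ and let only its edge transmit, with probability $1$. By monotonicity, the objective is a constant plus a positive multiple of $y_a$.

Give weight $1$ to each scenario of the first kind. Nonnegative weights on the others produce the linear function in the proof of Lemma 2, whose $z$-coefficients are negative. Normalizing the weights completes the reduction. •

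**Corollary 1 (The Standard SIS Process).** Suppose every infected node recovers with probability $\delta\in(0,5/6]$ per step. If the residual pressure is at most $\delta/5$, then $h_X$ is submodular.

**Proof:** Take $s=1-\delta$ and $r=\delta/5$. The condition $\kappa_{ij}\ge1/2$ reads
$$(s-r)\,\theta_j(s^2-4r)\ge0.2-0.72\,\delta.$$
This is trivial for $\delta\ge5/18$. Otherwise put $y=(s-r)(s^2-4r)\ge(1-1.2\delta)(1-2.8\delta)>0$. Since $1-y\le4\delta$, the left side is
$$\frac{\delta y}{1-y}\ge\frac y4\ge0.25-\delta+0.84\,\delta^2.$$
The remaining difference, $0.05-0.28\delta+0.84\delta^2$, has negative discriminant and is positive. •

**Remark 1 (Meaning of the Threshold).** When $a$ and $b$ are both infected, a transmission from $b$ to $a$ is wasted. The infection it would have caused costs barriers while $a$'s partner $j$ is healthy, but saves barriers while $j$ is infected. The number $\Phi$ is the probability that $j$ is still infected at a typical moment of that missing infection. •

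**Remark 2 (Computation).** If $r<1-\sigma$, infection probabilities under total protection decay at least as fast as $(\sigma+r)^t$, so $h_X$ can be estimated by simulation. A submodular function bounded by $L$ can be minimized to additive error $\xi$, with high probability, from $\mathrm{poly}(n,L/\xi)$ evaluations of accuracy $\xi/\mathrm{poly}(n,L/\xi)$ (see [12, Section 3.3]). Thus, in case (a) with $r_0<1-\sigma$ and polynomially bounded costs, any inverse-polynomial error is achievable in randomized polynomial time. In case (b), some inverse-polynomial error is already NP-hard to achieve, since the weights in the reduction have polynomial sum. •

## IV. Lower Bounds for Known States and Parameters

This section uses no uncertainty, but allows one-way arrows. Section IV-A treats exact minimization, and Section IV-B treats approximation.

### A. Exact Minimization

**Theorem 2 (Hardness for Every Failure Probability).** Fix $\varepsilon\in(0,1)$ and $r>0$. With one-way arrows allowed, minimizing $h_X$ on instances of residual pressure at most $r$ is NP-hard in each of the following cases.

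(a) All nodes share an arbitrary fixed period law of bounded support.

(b) Periods are geometric with fixed persistences $s$ and $\sigma$, where $R\ge2.54$ and $s$ is sufficiently close to $1$.

**Proof:** A *switch* is a susceptible node whose only incoming arrow comes from a private infected seed, with a small transmission probability $p$. Seeds have no incoming arrows. In case (a), they are in their last infectious step. In case (b), seeds and switches have persistence $s$.

Let $y$ indicate that a switch is unprotected. A cost edge from the switch to a new node without arrows adds a positive multiple of $y$ to the objective, up to a constant. A unit cost on the seed edge adds a constant plus $(-\mu+O(p))\,y$. Indeed, the decision changes the law at time $1$ by at most $p$, and the expected future cost of that edge is bounded. For small $p$, we can therefore add any linear function of the switches.

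Given $H$, create a switch for each vertex and a fixed gadget for each edge $ab$. No arrow will lead back to a switch, so the gadgets do not affect one another. By Lemma 2, it suffices to give a gadget with a positive second difference. All transmission probabilities will be at most $r/3$, and all in-degrees at most three.

*Bounded periods.* Let $d$ be the largest possible period. Take a third switch $w$, whose decision is the bit $z_{ab}$. Take a node $v$ joined by a unit-cost edge to a node without arrows. Join $a$, $w$ and $b$ to $v$ by separate directed paths of $1$, $2d$ and $2d+1$ arrows, respectively. The three arrows into $v$ have residual probability $\eta$, and the others have a fixed positive probability.

The gadget costs $\mathbb E[T]$ times the expected number $F$ of infections of $v$. We compute $F$ given the infection indicators $x_a,x_w,x_b$ at time $1$.

Transmissions reach $v$ from $a$ only at times at most $d$, from $w$'s path only at times at least $2d$, and from $b$'s path only at times at least $2d+1$. Hence $v$ is infected at time $2d$ with probability $qx_a$ for some $q>0$. In that case it is susceptible at time $2d+1$.

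Let $E$ be the event that a transmission reaches $v$ at time $2d$. Let $n_S$ and $n_I$ count the infections caused by later transmissions when $v$ is, respectively, susceptible or newly infected at time $2d+1$. For a constant $F_a$,
$$F=x_aF_a+\mathbb E\,n_S+(1-qx_a)\,\mathbb E[\mathbf 1_E(1+n_I-n_S)].$$
Neither expectation depends on $x_a$. The second difference of $F$ in $(x_a,x_b)$ is therefore $q$ times the increase of $\mathbb E[\mathbf 1_E(n_S-n_I)]$ with $x_b$. It vanishes when $x_w=0$.

Let $x_w=1$. There are boundedly many opportunities for transmission. With exactly one later transmission, $n_S-n_I$ is the indicator that it falls within the new infectious period. Thus
$$\mathbb E[\mathbf 1_E(n_S-n_I)]=\eta^2(C_0+C_1x_b)+O(\eta^3).$$
Here $C_1>0$, because $b$'s path can transmit at time $2d+1$. For small $\eta$, averaging over the independent switches gives a positive second difference in $(y_a,y_b)$.

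*Geometric periods.* Take a node $v$ of persistence $s$, with arrows $a\to v$ and $b\to v$ of residual probability $\eta$. Join $v$ by a unit-cost edge to an infected node of persistence $\sigma$ without arrows. Protecting $v$ at time $0$ costs $\mu$ and changes nothing, so no minimizer does so.

At time $t+1$, the edge has expected cost $\sigma^{t+1}+(1-2\sigma^{t+1})\Pr(v\text{ infected})$. By duality, the second difference divided by $(1-\mu)(1-\varepsilon)^2p^2$ tends, as $p\to0$, to
$$\sum_{t\ge0}(2\sigma^{t+1}-1)\Pr\big(a,b\in D_t(\{v\})\big),$$
computed without the seeds. The dual acquires $a$ and $b$ either together or one after the other. Summing the geometric waiting times gives $\sum_t\zeta^t\Pr(a,b\in D_t(\{v\}))=\eta^2\psi(\zeta)+O(\eta^3)$ for $0<\zeta\le1$, where
$$\psi(\zeta)=\frac{\zeta}{1-s\zeta}\Big(1+\frac{2s\zeta}{1-s^2\zeta}\Big)\frac1{1-s^2\zeta}.$$
Choosing first $\eta$ and then $p$ small, it suffices that $\sigma\psi(\sigma)/\psi(1)>1/2$. This ratio increases with $\sigma$. As $s\to1$ with $R=2.54$, it tends to $(1+1/R)^{-1}(1+1/(2R))^{-2}>1/2$. •

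### B. Approximate Minimization

A Label Cover instance is a bipartite graph with $m$ edges, and a map $\pi_e:[k]\to[k]$ for each edge $e=(u,u')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $u'$.

We use the following consequence of the PCP and parallel repetition theorems [13], [14]. There is a constant $C$ such that, for every integer $W\ge2$ and some $2\le k\le W^C$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $1/W^2$ fraction of the edges.

**Theorem 3 (Inapproximability).** There is a constant $\omega>0$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to approximate $\min h_X$ within the factor $\varepsilon^{-\omega}$. This holds with one-way arrows, node-dependent deterministic periods in $\{1,2,4\}$, polynomially bounded costs, and residual pressure at most $2\varepsilon$.

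**Proof:** Take $W=\lfloor(8\varepsilon)^{-1/(C+1)}\rfloor$, so that $8kW\varepsilon\le1$.

*Construction.* A seed is now a private infected node of period $1$, with an outgoing arrow of transmission probability $1$. All other arrows have residual probability $\eta$, chosen below.

- For each vertex $u$ and label $l$, create a seeded *label node* $v=(u,l)$ of period $2$. Put $d_v=\deg u$. Join $v$ by an edge of cost $d_v/2$ to a node without arrows.
- For each label node $v$, create two nodes $g_v,g_v'$ of period $4$, both infected at times $0,\dots,3$. Join them by an edge of cost $W/(4\eta^3)$, and add the arrow $v\to g_v$.
- For each edge $e=(u,u')$, create a path $b_0\to b_1\to\dots\to b_k$. The node $b_0$ has period $2$ and is infected at times $0,1$. The others have period $1$, and $b_1,\dots,b_{k-1}$ are seeded. For each $l\in[k]$, add arrows from $b_l$ to $(u,l)$ and to $(u',\pi_e(l))$.

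No edge of positive cost has exactly one infected endpoint at time $0$, so $h_X=(1-\mu)Q$.

Let $x_i$ be the probability that $i$ is infected at time $1$. Then $x_{b_0}=1$ and $x_{b_k}=0$. For $\eta\le\varepsilon/n$, a seeded node has $x_i=1$ if unprotected and $x_i\le2\varepsilon$ if protected. The residual pressure is then at most $2\varepsilon$.

*Evaluating the objective.* We claim that, uniformly in $\mathcal P$,
$$Q=\sum_v d_vx_v+W\sum_{b\to b'\to v}x_b(1-x_{b'})(1-x_v)+O(\eta\cdot\mathrm{poly}(n)).\tag{7}$$
Here $v$ ranges over label nodes, and $b,b'$ are consecutive nodes of a path.

All infection ends by time $k+7$. Only $\mathrm{poly}(n)$ transmission trials on non-seed arrows at positive times matter, and each succeeds with probability $\eta$. Call a successful trial a *leak*. Without leaks, the cost edges at label nodes contribute the first sum in (7). Leaks change this by $O(\eta\cdot\mathrm{poly}(n))$.

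Reinfecting $g_v$ requires a leak from $v$ at a time at least $4$. This requires a leak $b'\to v$ at a time at least $2$, which requires an earlier leak $b\to b'$.

If these are the only three leaks, they must occur at times $1$, $2$ and $4$, in path order. They reinfect $g_v$ exactly when, at time $1$, $b$ is infected and both $b'$ and $v$ are susceptible. The reinfection costs $W/\eta^3$, which gives the second sum.

Four or more leaks have probability $\eta^4\mathrm{poly}(n)$ and cost at most $\eta^{-3}\mathrm{poly}(n)$. This proves (7). Choose $\eta$ inverse polynomial, so that the error is at most $1$.

The two sums in (7) split into shares, one for each edge $e=(u,u')$. The share of $e$ is $\sum_l(x_{(u,l)}+x_{(u',l)})$ plus the $2k$ terms from its path.

*Satisfiable instances.* Leave unprotected exactly those label nodes that belong to a satisfying labeling. If $u$ has label $l^*$, then on the path of $(u,u')$ leave $b_l$ unprotected exactly when $l<l^*$.

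A term with $b'=b_l$ vanishes for $l<l^*$, because $x_{b'}=1$. It vanishes for $l=l^*$, because $x_v=1$. For $l>l^*$, we have $x_b\le2\varepsilon$. Each share is thus at most $2+4k\varepsilon+4kW\varepsilon\le3$, and $Q\le4m$.

*Instances of value at most $1/W^2$.* Fix any $\mathcal P$, and let $L_u$ be the set of labels whose nodes at $u$ are unprotected. On the path of $e$, let $l$ be the first index with $x_{b_l}<1$. Unless $l\in L_u$ and $\pi_e(l)\in L_{u'}$, the share of $e$ is at least $W(1-2\varepsilon)^2\ge W/4$.

Suppose the shares sum to less than $mW/8$. Then more than half of the edges have share below $W/4$. Each such edge has a satisfying pair in $L_u\times L_{u'}$, and $|L_u|+|L_{u'}|<W/4$. Choosing labels uniformly from the nonempty lists satisfies it with probability at least $64/W^2$. Some labeling therefore satisfies a $32/W^2$ fraction of the edges, a contradiction.

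Hence $Q\ge m(W/8-1)$. The ratio between the two cases is at least $(W-8)/32$, which exceeds $\varepsilon^{-1/(C+2)}$ for small $\varepsilon$. •

## V. A Numerical Example

For a common recovery probability $\delta$, any residual pressure below $\delta$ makes the totally protected epidemic decay geometrically. One might hope that Corollary 1 extends to this whole range. The following example shows that it does not.

**Proposition 1 (Failure in the Subcritical Range).** There is $\rho<1$ with the following property. For every sufficiently small $\delta$ and every $\varepsilon\in(0,1)$, some instance with one-way arrows, common recovery probability $\delta$, and residual pressure at most $\rho\delta$ has a non-submodular objective.

**Proof:** Put $s=1-\delta$ and $r=\rho'\delta$, with $0<\rho'\le1$. Make each of three nodes $a,b,j$ the root of its own complete $D$-ary tree of depth $D$. Direct the arrows toward the roots, with residual probability $r/D$. Add an arrow $b\to a$ of residual probability $\eta$, and a unit cost on $\{a,j\}$. Initially infect every node except $a$ and $b$.

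Since $\lambda_a,\lambda_b>0$, it suffices by (1) to make $\mathbb E[\Delta_{ab}U(A)]$ positive. This quantity vanishes at $\eta=0$, so we compute its derivative there.

Define $u_0=1$ and
$$q_t=1-e^{-ru_t},\qquad u_{t+1}=q_t+(s-q_t)u_t,\qquad K_t=\prod_{l=1}^{t-1}(s-q_l).$$
Let $D\to\infty$. By the law of large numbers and induction on $t$, a root receives transmissions from its tree independently over time, with probabilities $q_t$. In particular, $j$ is infected at time $t$ with probability $u_t$. Infecting a root at time $t$ raises its infection probability at time $\tau$ by $K_\tau/K_t$.

At step $t$, the arrow $b\to a$ adds $\eta(1-q_t)\Pr(b\text{ infected},\,a\text{ susceptible})$ to the infection probability of $a$. To first order, its second difference is $-\eta(1-q_t)K_t^2$. The cost at time $\tau$ is $u_\tau+(1-2u_\tau)\Pr(a\text{ infected})$. The derivative therefore tends to
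$$\sum_{1\le t<\tau}(2u_\tau-1)(1-q_t)\,K_t^2\,\frac{K_\tau}{K_{t+1}}.\tag{8}$$
To justify the limit, condition on the trajectories of the non-root nodes for finite $D$. The same computation bounds the $(t,\tau)$ term in absolute value by $s^{\tau-2}$, so dominated convergence applies.

The same bound controls the tails as $\delta\to0$. After rescaling time, $\delta^2$ times (8) tends to
$$J(\rho')=\int_0^\infty(2u(\tau)-1)K(\tau)\int_0^\tau K(t)\,dt\,d\tau,$$
where $u'=-u+\rho'u(1-u)$, $K'=-(1+\rho'u)K$, and $u(0)=K(0)=1$.

At $\rho'=1$, we have $u=1/(1+t)$, $K=e^{-t}/(1+t)$, and $(2u-1)K=-2K'-3K$. Integration by parts gives
$$J(1)=2\int_0^\infty K^2-\frac32\Big(\int_0^\infty K\Big)^2=2-4e^2E_1(2)-\frac32\big(eE_1(1)\big)^2,$$
where $E_1$ is the exponential integral. The tabulated values $E_1(1)\approx0.219384$ and $E_1(2)\approx0.048901$ [15] give $J(1)\approx0.0212>0$.

By continuity, $J(\rho')>0$ for some $\rho'<1$. Fix $\rho\in(\rho',1)$. Taking $\delta$ small, then $D$ large, and then $\eta$ small proves the proposition. •

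## VI. Conclusions and Future Work

With perfect barriers, the rollout objective of [1] is submodular whatever the infectious periods. With imperfect barriers, the periods matter. Geometric periods preserve submodularity under small residual pressure when their means differ by a factor below $R^*(s)$, and this factor cannot be increased. When transmission may be one-way, every bounded law makes the problem NP-hard, however rarely barriers fail.

Several questions remain open. We have not treated the boundary case $R=R^*(s)$. For known states and long geometric periods, submodularity fails above a ratio of about $1.78$, but we prove hardness only from $2.54$. For the standard SIS process with small $\delta$, the largest tolerable residual pressure lies between $\delta/5$ and $\delta$. Finally, we do not know whether Theorems 2 and 3 hold when transmission is symmetric and proportional to cost.
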